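# On the Number of Slack Variables in the Regularized Mathematical Program with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Dussault, Haddou, Kadrani and Migot showed that the Kadrani–Dussault–Benchakroun regularization has strong epsilon-stationary points near every M-stationary point, once $2q$ slack variables are added to the $q$ complementarity pairs. We determine how many are needed when the slack variables enter the pairs through a fixed matrix and the regularization parameters are fixed in advance. To approach all M-stationary points, all $2q$ are necessary. To approach those satisfying MPCC-MFCQ, exactly $\lceil 3q/2\rceil$ are necessary and sufficient. To approach all local minimizers, with no constraint qualification, the number is exactly $q+1$. Strict local minimizers satisfying MPCC-MFCQ need none. All lower bounds are attained by problems with a quadratic objective and affine constraint functions.

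**Keywords** MPCC · regularization methods · slack variables · approximate stationarity · lower bounds

**Mathematics Subject Classification** 90C30 · 90C33 · 65K05

## 1 Introduction

Regularization methods replace a mathematical program with complementarity constraints (MPCC) by a sequence of smooth programs. Two properties are wanted. Limits of stationary points of these programs should be M-stationary, and such points should exist near the solutions of the MPCC.

The method of Kadrani, Dussault and Benchakroun (KDB) [2] has the first property for exact stationary points. Kanzow and Schwartz [3] showed that it is lost for the usual approximate ones. Dussault, Haddou, Kadrani and Migot [1] restored it with *strong epsilon-stationary points*, which treat the regularized complementarity constraint exactly. They observed that such points may fail to exist. They then proved existence near every M-stationary point after giving each of the $2q$ complementarity functions its own slack variable.

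Other existence results, for this method and related ones, assume at least a linear independence condition [2,4,6]. Sequential optimality conditions [7–9] provide approximate multipliers at every local minimizer, but do not address the exact constraints of the regularized program. We know of no earlier lower bound on the number of slack variables.

We find this number for four classes of points. A slack variable may be shared among several functions, with arbitrary constant coefficients.

| Points to be approached | Slack variables necessary and sufficient |
|---|---|
| strict local minimizers satisfying MPCC-MFCQ | $0$ |
| all local minimizers | $q+1$ |
| M-stationary points satisfying MPCC-MFCQ | $\lceil 3q/2\rceil$ |
| all M-stationary points | $2q$ |

Thus the existence theorem of [1] is optimal in its own generality. Under the constraint qualification of the convergence theorem of [1], a quarter of the slack variables can be removed, and no more. For local minimizers about half can be removed, and the minimizers need not be M-stationary. The lower bounds $q+1$ and $\lceil 3q/2\rceil$ each come from one explicit problem, so they hold even if the coefficients are chosen with full knowledge of the problem.

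The sufficiency of $q+1$ builds on an idea of Harder [10]. Under MPCC-GCQ, he used the Poincaré–Miranda theorem to select multipliers with better signs than M-stationarity provides; see also the piecewise M-stationarity of Wang and Biegler [11]. We apply that theorem to descent flows instead of multipliers, which avoids the constraint qualification.

Section 2 fixes notation. Section 3 defines the reformulations and states the main theorem. Section 4 proves the existence results and Section 5 the lower bounds.

## 2 Preliminaries

### 2.1 The Mathematical Program with Complementarity Constraints

Consider
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge0, \tag{1}$$
with continuously differentiable data and $G,H:\mathbb R^n\to\mathbb R^q$, $q\ge1$. We write a vector $y\in\mathbb R^{2q}$ as $q$ pairs $y_i=(y_i^G,y_i^H)$, and define $F$ by $F_i=(G_i,H_i)$. The vector of ones is $\mathbb 1$. The *mirror image* of a statement is obtained by exchanging $G$ and $H$.

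At a feasible point $x^*$, the sets $\mathcal I^{0+}$, $\mathcal I^{+0}$ and $\mathcal I^{00}$ contain the indices $i$ for which only $G_i$, only $H_i$, or both vanish. The vanishing components of $F$ are called active. Put
$$\mathcal L(x,\lambda)=f(x)+g(x)^T\lambda^g+h(x)^T\lambda^h-G(x)^T\lambda^G-H(x)^T\lambda^H,$$
$$\mathcal M=\mathbb R_+^2\cup(\mathbb R\times\{0\})\cup(\{0\}\times\mathbb R).$$

**Definition 2.1** A feasible point $x^*$ is *M-stationary* if $\nabla_x\mathcal L(x^*,\lambda)=0$ for some $\lambda$ that vanishes on the inactive components of $g$ and $F$ and satisfies $\lambda^g\ge0$ and $(\lambda_i^G,\lambda_i^H)\in\mathcal M$ for $i\in\mathcal I^{00}$.

**Definition 2.2** *MPCC-LICQ* holds at $x^*$ if the gradients of $h$ and of the active components of $g$ and $F$ are linearly independent. *MPCC-MFCQ* holds if no nontrivial combination of these gradients, with nonnegative coefficients for $g$, vanishes.

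### 2.2 Three Classical Results

- **Poincaré–Miranda** [13]. If $\phi:[0,1]^m\to\mathbb R^m$ is continuous, with $\phi_i\le0$ where $\theta_i=0$ and $\phi_i\ge0$ where $\theta_i=1$, then $\phi$ has a zero.
- **Fiedler–Pták** [14]. If all principal minors of $A$ are positive and $v\ne0$, then $v_i(Av)_i>0$ for some $i$.
- **Robinson** [15]. If a $C^1$ system $g\le0$, $e=0$ satisfies the Mangasarian–Fromovitz condition at a solution $x^*$, then the system $g\le0$, $e=v$ has solutions tending to $x^*$ as $v\to0$.

## 3 The KDB Regularization with $r$ Slack Variables

Given $B\in\mathbb R^{2q\times r}$, introduce $z\in\mathbb R^r$, add the equation $z=0$, and replace $F(x)$ by
$$s:=F(x)+Bz .$$
The KDB regularization of this equivalent problem, with parameters $t,\bar t>0$, is
$$\begin{aligned}\min_{x,z}\ f(x)\quad\text{s.t.}\quad& g(x)\le0,\quad h(x)=0,\quad z=0,\\ &s\ge-\bar t\,\mathbb 1,\quad \Phi_i:=(s_i^G-t)(s_i^H-t)\le0\quad(i=1,\dots,q).\end{aligned}\tag{2}$$

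**Definition 3.1** A point $(x,z)$ is *strong $\epsilon$-stationary* for (2) if there are $\nu^h$ and $\nu^g,\nu^G,\nu^H,\nu^\Phi\ge0$ such that, with
$$\eta_i^G=\nu_i^G-\nu_i^\Phi(s_i^H-t),\qquad \eta_i^H=\nu_i^H-\nu_i^\Phi(s_i^G-t),$$
the following hold for all $i$ and $j$:

- (S1) $\|\nabla_x\mathcal L(x,\nu^g,\nu^h,\eta^G,\eta^H)\|_\infty\le\epsilon$;
- (S2) $g_j(x)\le\epsilon$, $|\nu_j^gg_j(x)|\le\epsilon$, and $\|h(x)\|_\infty,\|z\|_\infty\le\bar t+3\epsilon$;
- (S3) $s_i^G+\bar t\ge-\epsilon$, $|\nu_i^G(s_i^G+\bar t)|\le\epsilon$, and the mirror image;
- (S4) $\Phi_i\le0$ and $\nu_i^\Phi\Phi_i=0$.

This is [1, Definition 4.1] applied to (2). The gradient in $z$ is omitted because the free multiplier of $z=0$ cancels it.

The case $r=0$ is the method without slack variables. The case $B=I$ is the formulation of [1, Section 5.2], up to a change of variables that affects $\epsilon$ locally by a constant factor. Adding $z$ changes neither MPCC-MFCQ nor M-stationarity, so the convergence theorem [1, Theorem 4.1] holds for every $B$. Only existence depends on $B$.

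**Definition 3.2** A sequence of positive parameters $(t_k,\bar t_k,\epsilon_k)\to0$ is *admissible* if $\epsilon_k=o(\bar t_k)$. The matrix $B$ *reaches* $x^*$ along this sequence if, for all large $k$, problem (2) with parameters $t_k,\bar t_k$ has a strong $\epsilon_k$-stationary point $(x^k,z^k)$, with $x^k\to x^*$.

Admissibility is the hypothesis of the convergence theorem of [1]. The next example shows that it can conflict with existence even under MPCC-LICQ.

**Example 3.1** The point $(0,1,1)$ is a local minimizer of $x_1x_3+(x_2-1)^2$ subject to $0\le x_1\perp x_2\ge0$. Take $r=0$ and small parameters. Near this point, (S1) gives $|x_1|\le\epsilon$ and $\nu^G\ge\eta^G\ge1/2$. Then (S3) gives $|x_1+\bar t|\le2\epsilon$, which is impossible if $\bar t>3\epsilon$.

**Theorem 3.1** *Consider the following classes of points and numbers $r^*$:*

- *(a) strict local minimizers satisfying MPCC-MFCQ, with $r^*=0$;*
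- *(b) local minimizers, with $r^*=q+1$;*
- *(c) M-stationary points satisfying MPCC-MFCQ, with $r^*=\lceil3q/2\rceil$;*
- *(d) M-stationary points, with $r^*=2q$.*

*Sufficiency. For each class there is a matrix with $r^*$ columns, depending only on $q$, that reaches every point of the class, in every problem (1), along every admissible sequence with $t_k\le\bar t_k$.*

*Necessity. If $B$ has fewer than $r^*$ columns, there is a problem (1), with quadratic $f$ and affine constraint functions, in which $B$ misses some point of the class along each admissible sequence. In (b) and (c) this problem depends only on $q$. The missed point is a global minimizer satisfying MPCC-MFCQ in (b), and it satisfies MPCC-LICQ in (c).*

Throughout, $w:=t+\bar t$ and $w_k:=t_k+\bar t_k$.

## 4 Existence of Strong Epsilon-Stationary Points

### 4.1 Sharing Slack Variables

Let $\Pi$ be a partition of $\{1,\dots,q\}$ into groups, and let $[i]$ be the group of $i$. Define $B_\Pi$, with $q+|\Pi|$ columns, by
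$$s_i^G=G_i(x)+4z_i+4z'_{[i]},\qquad s_i^H=H_i(x)+4z_i .$$
A single group gives $q+1$ columns. Groups of two, with one singleton if $q$ is odd, give $\lceil3q/2\rceil$. Singletons give $2q$.

Write $\Delta_i=G_i(x)-H_i(x)$ and $\omega_i=4z'_{[i]}$. The variable $z_i$ moves the pair $s_i$ freely along the line
$$s_i^G-s_i^H=D_i:=\Delta_i+\omega_i .$$
We shall use points $x$ and multipliers $\lambda$ satisfying
$$\begin{gathered}\|\nabla_x\mathcal L(x,\lambda)\|_\infty\le\epsilon,\qquad\lambda^g\ge0,\qquad|\lambda_j^gg_j(x)|\le\epsilon\ \ \text{for all } j,\\ \lambda_i^G=0\ \ (i\in\mathcal I^{+0}),\qquad\lambda_i^H=0\ \ (i\in\mathcal I^{0+}),\end{gathered}\tag{3}$$
where the index sets refer to $x^*$.

**Lemma 4.1** *Let $x^*$ be feasible, $\epsilon>0$ and $0<t\le\bar t$, and let every inactive component of $F(x^*)$ exceed $5\bar t$. Let $(x,\lambda)$ satisfy (3), with $x$ so close to $x^*$ that*
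$$g(x)\le\epsilon\mathbb 1,\qquad \|h(x)\|_\infty\le\epsilon,\qquad \|F(x)-F(x^*)\|_\infty\le\min(t,\epsilon)/4 .$$
*Let $\omega_i\in\{-w,0,w\}$ be constant on each group. Suppose that each $i\in\mathcal I^{00}$ satisfies one of the following conditions, or its mirror image, in which $\Delta_i,\omega_i,D_i$ change sign:*

1. *$\lambda_i^G=0$, $\lambda_i^H<0$ and $D_i>0$;*
2. *$\lambda_i^G,\lambda_i^H\ge0$, $\omega_i=w$ and $\lambda_i^H|\Delta_i|\le\epsilon$;*
3. *$\lambda_i^G=0$, $\lambda_i^H\ge0$, $\omega_i=w$ and $\Delta_i\ge0$.*

*Then $(x,z)$ is strong $\epsilon$-stationary for (2) with $B=B_\Pi$, for some $z$.*

*Proof* Take $\nu^g=\lambda^g$, $\nu^h=\lambda^h$ and $z'_{[i]}=\omega_i/4$. Place each pair on its line as in the table or its mirror image. The index $i$ is dropped, and unlisted multipliers are zero.

| Case | $(s^G,s^H)$ | Multipliers |
|---|---|---|
| $\mathcal I^{0+}$, $\lambda^G\ge0$ | $(-\bar t,\,-\bar t-D)$ | $\nu^G=\lambda^G$ |
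| $\mathcal I^{0+}$, $\lambda^G<0$ | $(t,\,t-D)$ | $\nu^\Phi=-\lambda^G/(s^H-t)$ |
| 1 | $(t+D,\,t)$ | $\nu^\Phi=-\lambda^H/D$ |
| 2 | $(t,\,-\bar t-\Delta)$ | $\nu^\Phi=\lambda^G/D$, $\ \nu^H=\lambda^H$ |
| 3 | $(t+\Delta,\,-\bar t)$ | $\nu^H=\lambda^H$ |

In the first two rows, $|s^H-H(x)|=|s^G-G(x)-\omega|\le\frac{13}{4}\bar t$, so $s^H>t$. In the last three rows, $|\Delta|\le\min(t,\epsilon)/2$; in particular $D>0$ in case 2.

Substitution now gives $\eta=\lambda$, (S3) and (S4) in every row, and (S1) follows from (3). In every row and its mirror image, $4|z_i|=|s^H-H(x)|\le4\bar t$. Since also $|z'_{[i]}|\le\bar t/2$, (S2) holds. □

### 4.2 M-Stationary Points

*Proof of sufficiency in (c) and (d)* Fix a large $k$, and let $\lambda$ be an M-stationarity multiplier at $x^*$. Say that $i\in\mathcal I^{00}$ has *type $G$* if $\lambda_i^G<0=\lambda_i^H$, and *type $H$* in the mirror case. The other indices in $\mathcal I^{00}$ have nonnegative multipliers.

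For (d), take singleton groups and $x=x^*$. Put $\omega_i=-w$ for type $G$ and $\omega_i=w$ otherwise. Lemma 4.1 applies. This recovers the existence result of [1] at $x^*$.

For (c), take groups of size at most two. Put $\omega=0$ on a group containing both types, $\omega=-w$ on any other group containing type $G$, and $\omega=w$ on the remaining groups.

By MPCC-MFCQ, the gradients of the active components of $F$ are linearly independent. Hence there is a direction $d$ for which $(\nabla G_i(x^*)-\nabla H_i(x^*))^Td$ is negative for type $G$ and positive for type $H$. Take $x=x^*+\sigma d$ with $\sigma>0$ small. Then (3) holds by continuity.

Indices of either type satisfy condition 1 or its mirror image. Every other index in $\mathcal I^{00}$ lies in a group with $\omega=\pm w$, and satisfies condition 2 or its mirror image. Lemma 4.1 applies, and we may take $\|x-x^*\|\le\epsilon_k$. □

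### 4.3 Local Minimizers

With a single group and $\omega=w$, type $G$ cannot be accommodated. The next lemma shows that a local minimizer never requires it. As in [12], products of multipliers and constraint values must be controlled, because the multipliers may be unbounded.

**Lemma 4.2** *Let $x^*$ be a local minimizer of (1), and let $\epsilon,\delta>0$. There are $x$ and $\lambda$ satisfying (3) and $\|x-x^*\|\le\delta$ such that each $i\in\mathcal I^{00}$ satisfies one of the following:*

- *$\lambda_i^G=0$ and $\lambda_i^H<0$;*
- *$\lambda_i^G,\lambda_i^H\ge0$ and $\lambda_i^H|\Delta_i|\le\epsilon$;*
- *$\lambda_i^G=0$, $\lambda_i^H\ge0$ and $\Delta_i\ge0$.*

*Proof* Norms in this proof are Euclidean. Let $e$ list the components of $h$, the $G_i$ with $i\in\mathcal I^{0+}$, and the $H_i$ with $i\in\mathcal I^{+0}$. Put $m_i=\min(G_i,H_i)$. Let $L>0$ bound $\|\nabla f\|$ on the ball of radius $\delta$ about $x^*$.

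Choose $\rho\in(0,\delta]$ with $L\rho<\epsilon$, so small that on the closed ball $K$ of radius $\rho$ about $x^*$,
$$g\le0,\quad e=0,\quad m_i=0\ \ (i\in\mathcal I^{00})\quad\Longrightarrow\quad f\ge f(x^*).\tag{4}$$
Fix $R>0$ and put $\alpha=\epsilon/R$. For $S\subseteq\mathcal I^{00}$ and $x\in K$, let $C_S(x)$ be the following list of functions:

- all $e_j$ and $-e_j$;
- the $g_j$ with $|g_j(x)|\le\alpha$;
- $H_i$, for $i\in S$;
- for $i\in\mathcal I^{00}\setminus S$, the function $-G_i$ if $\Delta_i\le\alpha$, and the function $-H_i$ if $\Delta_i\ge-\alpha$.

Define the compact convex set
$$Q_S(x)=\Big\{\nabla f(x)+\sum_{c\in C_S(x)}\mu_c\nabla c(x):\ 0\le\mu_c\le R\Big\}.$$

*Step 1: reduction.* Suppose that $Q_S(x)$ contains a vector of norm at most $\epsilon$. Collecting its coefficients into $\lambda$ gives (3).

For $i\in S$ we have $\lambda_i^G=0\ge\lambda_i^H$, so the first or second alternative holds. For $i\in\mathcal I^{00}\setminus S$ both multipliers are nonnegative. If $\lambda_i^H>0$ and the third alternative fails, then $\Delta_i\ge-\alpha$, and either $\lambda_i^G>0$ or $\Delta_i<0$. Thus $|\Delta_i|\le\alpha$, and the second alternative holds. It also holds if $\lambda_i^H=0$.

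It remains to derive a contradiction from the assumption that $\operatorname{dist}(0,Q_S(x))>\epsilon$ for all $R$, $S$ and $x\in K$.

*Step 2: descent fields.* Let $v$ be the element of least norm of $Q_S(x)$, and let $d=-v/\|v\|$. Every $v'\in Q_S(x)$ satisfies $v'^Td<-\epsilon$. Therefore
$$\nabla f(x)^Td<-\epsilon,\qquad\nabla c(x)^Td<L/R\quad(c\in C_S(x)).\tag{5}$$
For $x'$ near $x$ we have $C_S(x')\subseteq C_S(x)$, so the same $d$ satisfies (5) at $x'$. A partition of unity gives a smooth, compactly supported field $d_S$, with $\|d_S\|\le1$, that satisfies (5) at every point of $K$.

*Step 3: mixing the fields.* For $\theta\in[0,1]^{\mathcal I^{00}}$, form the convex combination
$$d_\theta=\sum_{S\subseteq\mathcal I^{00}}\ \prod_{i\in S}(1-\theta_i)\prod_{i\in\mathcal I^{00}\setminus S}\theta_i\ \ d_S .$$
Follow the flow of $d_\theta$ from $x^*$ for time $\rho$. The trajectory stays in $K$, and its endpoint $x_\theta$ is continuous in $\theta$. Put $\gamma=L\rho/R$, so that $\gamma<\alpha$. By (5),
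$$f(x_\theta)\le f(x^*)-\epsilon\rho,\qquad|e_j(x_\theta)|\le\gamma,\qquad g_j(x_\theta)\le\gamma.\tag{6}$$
For the last bound, note that $g_j$ starts nonpositive and has derivative below $L/R$ while it lies in $[0,\alpha]$.

If $\theta_i=0$, only sets $S\ni i$ contribute, so $m_i(x_\theta)\le H_i(x_\theta)\le\gamma$.

If $\theta_i=1$, only sets $S\not\ni i$ contribute. Along the trajectory $m_i$ is Lipschitz, and almost everywhere its derivative is that of a component attaining the minimum. The negative of that component belongs to $C_S$. Hence $m_i(x_\theta)\ge-\gamma$.

By the Poincaré–Miranda theorem, some $\theta$ satisfies $m_i(x_\theta)+(2\theta_i-1)\gamma=0$ for all $i\in\mathcal I^{00}$. This gives a point of $K$ satisfying (6) and $|m_i|\le\gamma$ for these $i$. As $R\to\infty$ we have $\gamma\to0$, and any cluster point of these points contradicts (4). □

*Proof of sufficiency in (b)* Take a single group and $\omega=w_k$. For large $k$, apply Lemma 4.2 with $\epsilon=\epsilon_k$ and with $\delta\le\epsilon_k$ small enough for the closeness assumptions of Lemma 4.1. Then $D_i>0$ on $\mathcal I^{00}$, and the three alternatives give conditions 1–3 of Lemma 4.1. □

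### 4.4 Strict Local Minimizers

*Proof of (a)* Choose a closed ball $K$ about $x^*$ with three properties. The point $x^*$ is the unique minimizer of (1) in $K$, the gradients of the active components of $F$ are independent on $K$, and the inactive components are positive on $K$. Let $Z_k$ be the set of $x\in K$ satisfying the last line of (2) with $s=F(x)$.

By Robinson's theorem there are points $\hat x^k\to x^*$ at which $g\le0$, $h=0$, and all active components of $F$ equal $t_k$. These points lie in $Z_k$ for large $k$.

Put $P=\|g^+\|_2^2+\|h\|_2^2$ and minimize $f+RP$ over $Z_k$. Fix $k$ and let $R\to\infty$. Cluster points of the minimizers satisfy $P=0$, and the minimum values never exceed $\min\{f(x):x\in Z_k,\ P(x)=0\}$. Hence $RP\to0$ at the minimizers.

Choose $R\ge1$ and a minimizer $x^k$ with $RP(x^k)\le\min(\epsilon_k/2,\epsilon_k^2)$. Since $f(x^k)\le f(\hat x^k)$, we get $x^k\to x^*$. The multipliers $\nu^g=2Rg^+(x^k)$ and $\nu^h=2Rh(x^k)$ satisfy (S2).

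For large $k$, use the active components of $F$ as part of a coordinate system near $x^k$. Locally, $Z_k$ is a product of a Euclidean space, intervals $[-\bar t_k,t_k]$, and copies of the planar KDB set.

At any point of the planar set other than $(t_k,t_k)$, the active constraints have independent gradients, so multipliers exist. At $(t_k,t_k)$ the set locally contains both axis-parallel lines, so the two partial derivatives of $f+RP$ vanish and zero multipliers suffice. At the endpoints of the intervals, the active constraint has a nonzero gradient. Thus (S1), (S3) and (S4) hold without error. □

The nonexistence example [1, Example 5.2] has $G=H$, so it violates MPCC-MFCQ and is consistent with (a).

## 5 Lower Bounds on the Number of Slack Variables

### 5.1 Two Test Problems

The signs of the multipliers determine where a pair must lie.

**Lemma 5.1** *Let $(x,z)$ be strong $\epsilon$-stationary and let $c>\epsilon/w$. Each pair satisfies the following statements and their mirror images.*

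1. *If $\eta^G<0$, then $s^G=t<s^H$ and $0\le\eta^H\le\epsilon/w$.*
2. *If $\eta^G\ge c$ and $s^H>t$, then $|s^G+\bar t|\le\epsilon/c$.*
3. *If $\eta^G,\eta^H\ge c$, then $s$ is within $\epsilon/c$ of $(t,-\bar t)$ or of $(-\bar t,t)$.*

*In particular, $(\eta^G,\eta^H)$ is within $\epsilon/w$ of $\mathcal M$.*

*Proof* In 1 we have $\nu^\Phi(s^H-t)>0$, so (S4) gives $s^G=t$. Then $\eta^H=\nu^H\le\epsilon/w$ by (S3).

In 2 we have $\nu^G\ge c$, and (S3) applies.

In 3, by (S4) and symmetry, assume $s^G\ge t\ge s^H$. Then $\nu^H\ge c$, so $|s^H+\bar t|\le\epsilon/c$. Moreover $\nu^G\le\epsilon/w<c$, so $\nu^\Phi(t-s^H)>0$. By (S4), $s^G=t$. □

Each test problem has $q$ independent blocks, whose objectives are added. A block has variables $y,\xi\in\mathbb R^2$ and constraints
$$\xi\ge0,\qquad0\le y^G\perp y^H\ge0 .$$

- In $(T_1)$ a block has a further variable $\zeta$, with $\zeta\le y^G$ and $\zeta\le y^H$. Its objective is $\xi^Ty-2\zeta$. The variable $\zeta$ is adapted from an example of Scheel and Scholtes [5].
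- In $(T_2)$ the objective of a block is $(\xi-\mathbb 1)^Ty+\frac12\|y\|_2^2$.

MPCC-MFCQ holds at all feasible points of $(T_1)$, and MPCC-LICQ at all feasible points of $(T_2)$.

The table lists *states* of a block, with $\zeta=0$ in $(T_1)$. The states $H_-$, $H_+$ and $N_H$ are the mirror images of $G_-$, $G_+$ and $N_G$. In the last column, $a\in[0,1]$ and $b=a-1$.

| State $\tau$ | $y$ | $\xi$ in $(T_1)$ | $\xi$ in $(T_2)$ | $X_a(\tau)$ |
|---|---|---|---|---|
| $G_-$ | $(0,1)$ | $(1,0)$ | $(\frac12,0)$ | $\{a\}\times\mathbb R$ |
| $G_+$ | $(0,1)$ | $(3,0)$ | $(2,0)$ | $\{b\}\times\mathbb R$ |
| $P$ | $(0,0)$ | $(3,3)$ | $(2,2)$ | $\{(a,b),(b,a)\}$ |
| $N$ | $(0,0)$ | $(\frac12,\frac12)$ | not used | $[a,\infty)^2$ |
| $N_G$ | $(0,0)$ | not used | $(\frac12,1)$ | $\{a\}\times[a,\infty)$ |

An assignment of states $\tau_1,\dots,\tau_q$ defines a point $x^\tau$.

In $(T_1)$ the objective is nonnegative on the feasible set and vanishes at $x^\tau$, so $x^\tau$ is a global minimizer. In $(T_2)$ the point $x^\tau$ is M-stationary, with multiplier $\xi-\mathbb 1+y$ for each pair and multiplier $y$ for $\xi\ge0$.

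Let $V$ denote the range of $B$.

**Lemma 5.2** *Fix an admissible sequence and a cluster point $a$ of $t_k/w_k$. If $B$ reaches $x^\tau$ in either test problem, then $V$ meets $X_a(\tau_1)\times\dots\times X_a(\tau_q)$.*

*Proof* The vectors
$$p^k=\frac{Bz^k}{w_k}=\frac{s^k-F(x^k)}{w_k}\in V$$
are bounded by (S2). Pass to a subsequence along which $t_k/w_k\to a$ and $p^k\to p\in V$. Then $-\bar t_k/w_k\to b$. Consider one block.

If $y^G=0$ in its state, then $\xi^G>0$ there. By (S2), the multiplier of $\xi^G\ge0$ is $O(\epsilon_k)$. The $\xi^G$ component of (S1) then gives $y^{G,k}=O(\epsilon_k)=o(w_k)$. The same holds for $H$. Consequently, on active components, $p$ is the limit of $s^k/w_k$.

In $(T_2)$, (S1) gives $\eta^k\to\xi-\mathbb 1+y$.

In $(T_1)$, let $\mu^k\in\mathbb R^2_+$ be the multipliers of the constraints on $\zeta$. Then (S1) gives
$$\eta^k=\xi-\mu^k+o(1),\qquad\mu^{G,k}+\mu^{H,k}\to2 .$$
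In states $G_\pm$, (S2) gives $\mu^{H,k}\to0$, so $\eta^{G,k}\to\pm1$. In state $P$, both components of $\eta^k$ have lower limit at least $1$. In state $N$ their sum tends to $-1$, so one of them is negative.

In states $G_\pm$ we also have $s^{H,k}\to1$. Now apply Lemma 5.1 with $c=1/2$: statement 1 in states $G_-$, $N$ and $N_G$, statement 2 in state $G_+$, and statement 3 in state $P$. In each case $p_i\in X_a(\tau_i)$. □

### 5.2 Local Minimizers

**Lemma 5.3** *Let $a\in[0,1]$. A subspace $V\subseteq\mathbb R^{2q}$ that meets $\prod_iX_a(\tau_i)$ for all assignments of states of $(T_1)$ has dimension at least $q+1$.*

*Proof* Suppose that $\dim V\le q$. For $J\subseteq\{1,\dots,q\}$, let $\pi_J:V\to\mathbb R^q$ select $p_i^H$ for $i\in J$ and $p_i^G$ for $i\notin J$.

The states $G_\pm$ and $H_\pm$ show that the range of $\pi_J$ contains $\{a,b\}^q$. Since $a-b=1$, each $\pi_J$ is onto, and hence bijective. Therefore
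$$V=\{p:\ p^H=Ap^G\}$$
for a matrix $A$ whose principal submatrices $A_J$ are all nonsingular.

Fix $J$ and $i\notin J$. Assign $H_-$ to the indices in $J$, and $G_-$ to the other indices $j\ne i$. Assigning $P$ to $i$ gives a point $p'\in V$, and assigning $N$ gives a point $p''\in V$. Their difference $d=p''-p'$ satisfies
$$d_j^H=0\ \ (j\in J),\qquad d_j^G=0\ \ (j\notin J\cup\{i\}),\qquad d_i\ge0,\qquad d_i\ne0 .$$
Since $\pi_J$ and $\pi_{J\cup\{i\}}$ are injective, both components of $d_i$ are positive. Eliminating the $d_j^G$ with $j\in J$ gives the Schur complement identity
$$\frac{\det A_{J\cup\{i\}}}{\det A_J}=\frac{d_i^H}{d_i^G}>0,$$
with $\det A_\emptyset=1$. By induction, all principal minors of $A$ are positive.

Finally, assign $P$ to every index. This gives a nonzero $p\in V$ with $p_i^G(Ap^G)_i=ab\le0$ for all $i$, contradicting the Fiedler–Pták theorem. □

Lemmas 5.2 and 5.3 prove necessity in (b).

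The minimizers of $(T_1)$ are not isolated, as (a) requires. The same bound applies to isolated minimizers if they must be located more accurately than the regularization width. The construction of Section 4.3 does this, since it gives $\|x^k-x^*\|\le\epsilon_k$.

**Corollary 5.1** *Let $r\le q$, and fix $B$ and an admissible sequence. There is a problem with a strongly convex quadratic objective and affine constraint functions, satisfying MPCC-MFCQ, whose unique global minimizer $x^*$ cannot be reached with $\|x^k-x^*\|=o(\bar t_k)$.*

*Proof* Let $a$ be a cluster point of $t_k/w_k$. By Lemma 5.3, $V$ misses $\prod_iX_a(\tau_i)$ for some assignment $\tau$. In $(T_1)$, freeze $\xi$ at its value in $x^\tau$ and add to the objective the squared distance from $(y,\zeta)$ to its value in $x^\tau$. That point is now the unique global minimizer.

Suppose that it is reached with the stated accuracy. Then the active components of $F(x^k)$ are $o(w_k)$, and the gradient of the added term tends to zero. The proof of Lemma 5.2 applies and gives a contradiction. □

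### 5.3 M-Stationary Points

**Lemma 5.4** *Let $a\in[0,1]$, and let a subspace $V\subseteq\mathbb R^{2q}$ meet $\prod_iX_a(\tau_i)$ for all assignments of states of $(T_2)$. Then $\dim V\ge\lceil3q/2\rceil$. Moreover, each nonzero $u\in V^\perp$ has at least two nonzero pairs, and each nonzero pair satisfies $u_i^Gu_i^H<0$.*

*Proof* Put $U=V^\perp$ and $\hat p=p-a\mathbb 1$. In these coordinates the states confine $\hat p_i$ as follows:
$$\begin{gathered}N_G:\ \{0\}\times\mathbb R_+,\qquad N_H:\ \mathbb R_+\times\{0\},\qquad P:\ \{(0,-1),(-1,0)\},\\ G_+:\ \{-1\}\times\mathbb R,\qquad H_+:\ \mathbb R\times\{-1\}.\end{gathered}$$

*Step 1: signs.* For every $v\in\mathbb R^2$, some state forces $v^T\hat p_i\ge0$. Use $N_G$ if $v^H\ge0$, use $N_H$ if $v^G\ge0$, and use $P$ otherwise. If $v\le0$ and $v\ne0$, one of $P$, $G_+$, $H_+$ forces strict inequality.

For $u\in U$, the number $u^T\hat p=-a\,u^T\mathbb 1$ does not depend on $p\in V$. Choosing states as above, first for $u$ and then for $-u$, shows that
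$$u^T\hat p=0\qquad(u\in U,\ p\in V).\tag{7}$$
The strict case then excludes any nonzero pair with $u_i\le0$. Applied to $-u$, it excludes any nonzero pair with $u_i\ge0$. Thus nonzero pairs satisfy $u_i^Gu_i^H<0$.

The projection of $U$ on a pair therefore has dimension at most one. We can write
$$u_i=\ell_i(u)\,(1,-\kappa_i),$$
with $\kappa_i>0$ and $\ell_i$ a linear form on $U$.

*Step 2: each nonzero $\ell_i$ is proportional to a nonzero $\ell_j$ with $j\ne i$.* Suppose this fails for some $i$. Then no nonzero $\ell_j$ with $j\ne i$ vanishes identically on $\ker\ell_i$. Choose $u\in\ker\ell_i$ at which all these forms are nonzero.

Choose $u'\in U$ with $\ell_i(u')=1$, and put $u^\pm=u\pm\delta u'$. Take $\delta>0$ so small that these forms have the same signs at $u^\pm$ as at $u$.

For $j\ne i$, assign $N_H$ if $\ell_j(u)>0$ and $N_G$ otherwise. Assign $P$ to $i$. The resulting $p\in V$ satisfies $(u_j^\pm)^T\hat p_j\ge0$ for $j\ne i$. The two numbers $(u_i^\pm)^T\hat p_i$ are nonzero and opposite. One of $u^\pm$ therefore violates (7).

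*Step 3: counting.* The nonzero forms fall into proportionality classes of size at least two, and their common kernel is $\{0\}$. Hence $\dim U\le\lfloor q/2\rfloor$, and every nonzero $u\in U$ has at least two nonzero pairs. □

Lemmas 5.2 and 5.4 prove necessity in (c).

*Proof of necessity in (d)* Let $r<2q$. If $B$ misses an M-stationary point of $(T_2)$ along each admissible sequence, we are done. Otherwise Lemma 5.4 applies to $V$.

Choose a nonzero $u\in V^\perp$ with $u^T\mathbb 1\ge0$, and let $I=\{i:u_i\ne0\}$. Then $|I|\ge2$. Let the columns of $E$ be a basis of $u^\perp$. Define $\lambda\in\mathbb R^{2q}$ by $\lambda_i=i\cdot\min(u_i,0)$, with the minimum taken componentwise. Consider (1) without $g$ and $h$, and with
$$F(x)=Ex,\qquad f(x)=\lambda^TEx .$$
The origin is M-stationary with multiplier $\lambda$. Suppose that it is reached along some admissible sequence.

By (S1), $E^T(\lambda-\eta^k)\to0$, so $\eta^k=\lambda+\sigma_ku+o(1)$ for some real numbers $\sigma_k$. By Lemma 5.1, the distance from $\lambda_i+\sigma_ku_i$ to $\mathcal M$ tends to zero.

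Let $i\in I$, and assume by symmetry that $u_i^G>0>u_i^H$. Then
$$\lambda_i+\sigma u_i=\big(\sigma u_i^G,\ (i+\sigma)u_i^H\big).$$
This vector lies in $\mathcal M$ only for $\sigma\in\{0,-i\}$, and its distance to $\mathcal M$ tends to infinity with $|\sigma|$. Since $I$ contains two different indices, $\sigma_k\to0$. Thus $\eta^k\to\lambda$.

For large $k$ and $i\in I$, statement 1 of Lemma 5.1 now applies. The component of $s_i^k$ where $u_i$ is negative equals $t_k$, and the other component exceeds $t_k$. Therefore
$$u^Ts^k>t_k\,u^T\mathbb 1\ge0 .$$
But $s^k=Ex^k+Bz^k\in u^\perp$, a contradiction. This completes the proof of Theorem 3.1. □

**Remark 5.1** The lower bounds in (b) and (c) extend in two ways.

1. They hold if $Bz$ is replaced by $\psi(z)$, for any $C^1$ map $\psi:\mathbb R^r\to\mathbb R^{2q}$ with $\psi(0)=0$. Indeed, (S2) gives $\psi(z^k)=\psi'(0)z^k+o(w_k)$, so Lemma 5.2 holds with $V$ the range of $\psi'(0)$.
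2. They drop by at most one if each point may be reached along its own admissible sequence. Then $a$ depends on the point, but $V+\mathbb R\mathbb 1$ meets every product $\prod_iX_0(\tau_i)$. Lemmas 5.3 and 5.4 apply to this space.

## 6 Conclusions

For the KDB regularization with strong epsilon-stationarity and a fixed slack matrix, the number of slack variables required for existence is now known in four natural settings. All $2q$ variables of [1] are needed to reach arbitrary M-stationary points. If the aim is to reach local minimizers, one variable per pair and one shared variable suffice, and this count cannot be lowered.

These are existence results and do not provide an algorithm. The lower bounds use the geometry of the KDB set, and the corresponding numbers for other regularizations remain to be determined. We also leave open the number required for strict local minimizers without a constraint qualification; by (b), it is at most $q+1$.

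## References

1. Dussault, J.-P., Haddou, M., Kadrani, A., Migot, T.: On approximate stationary points of the regularized mathematical program with complementarity constraints. J. Optim. Theory Appl. (2020). doi:10.1007/s10957-020-01706-w
2. Kadrani, A., Dussault, J.-P., Benchakroun, A.: A new regularization scheme for mathematical programs with complementarity constraints. SIAM J. Optim. **20**, 78–103 (2009)
3. Kanzow, C., Schwartz, A.: The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited. Math. Oper. Res. **40**, 253–275 (2015)
4. Kanzow, C., Schwartz, A.: A new regularization method for mathematical programs with complementarity constraints with strong convergence properties. SIAM J. Optim. **23**, 770–798 (2013)
5. Scheel, H., Scholtes, S.: Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. **25**, 1–22 (2000)
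6. Lämmel, S., Shikhman, V.: Solving mathematical programs with complementarity constraints by disjunctive regularizations. arXiv:2605.29757 (2026)
7. Andreani, R., Haeser, G., Secchin, L.D., Silva, P.J.S.: New sequential optimality conditions for mathematical programs with complementarity constraints and algorithmic consequences. SIAM J. Optim. **29**, 3201–3230 (2019)
8. Ramos, A.: Mathematical programs with equilibrium constraints: a sequential optimality condition, new constraint qualifications and algorithmic consequences. Optim. Methods Softw. **36**, 45–81 (2021)
9. Mehlitz, P.: Asymptotic stationarity and regularity for nonsmooth optimization problems. arXiv:2006.09734 (2020)
10. Harder, F.: New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints. arXiv:2109.01623 (2021)
11. Wang, K., Biegler, L.T.: Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints. arXiv:2603.23389 (2026)
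12. Andreani, R., Martínez, J.M., Svaiter, B.F.: A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM J. Optim. **20**, 3533–3554 (2010)
13. Kulpa, W.: The Poincaré–Miranda theorem. Amer. Math. Monthly **104**, 545–550 (1997)
14. Fiedler, M., Pták, V.: On matrices with non-positive off-diagonal elements and positive principal minors. Czechoslovak Math. J. **12**, 382–400 (1962)
15. Robinson, S.M.: Stability theory for systems of inequalities, Part II: differentiable nonlinear systems. SIAM J. Numer. Anal. **13**, 497–513 (1976)
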